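\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.8in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\EG}{\mathbb{E}_G}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{Reaching the speed limit of projection samplers with boundedly many equi-probability permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reversible Markov chain can be accelerated by averaging it over permutations that preserve its stationary distribution. The best possible outcome is the average $P_\star$ over the whole group of these permutations, whose size is typically doubly exponential in the size of the system. We prove that $P_\star$ can be approximated using a number of permutations that does not depend on the state space. First, some mixture of $m$ permuted copies of the chain is at most $P_\star+(2/\sqrt m+2/m)I$ in the semidefinite order, and the leading constant is sharp. Second, $n$ suitably chosen alternating projections bring the chain within $24\cdot 2^{-n/8}$ of $P_\star$ in operator norm. The case in which equal probabilities occur only in pairs is Kadison--Singer paving. Relative versions of these bounds determine the optimal spectral gap, log-Sobolev constant and average hitting time up to a factor $1-\varepsilon$. Third, if holding probabilities are bounded away from one, then three involutions and a bounded number of projections attain the optimum up to a constant, while two involutions do not. The main tool is an analogue of Voiculescu's inequality for conjugation by permutations. As an illustration, boundedly many projections reduce the relaxation time of Metropolis-Hastings on parity-check models from exponential to linear.
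\end{abstract}

\section{Introduction}

Let $P$ be a transition matrix on a finite set $\cX$, reversible with respect to $\pi$. \citet{CHW} proposed to replace $P$ by the projection $\frac12(P+QPQ)$, where $Q$ is an involution that only exchanges states of equal probability, and to iterate this operation with several involutions. A projection never decreases the spectral gap, and it can remove an energy barrier altogether. Two questions remain. How much can be gained by the best choice of the permutations, and how many permutations does it take?

Convexity gives a ceiling. No mixture of permuted copies of $P$ has a larger gap than the average $P_\star$ over the group $G$ of all equi-probability permutations. For a Gibbs distribution, the only bottlenecks of $P_\star$ are those visible in the distribution of the energy. However, $G$ is enormous, and it is not clear that a projection sampler of reasonable depth can come close to $P_\star$. We show that it always can.

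The results fall into three groups. The first is a matrix inequality: centred self-adjoint matrices can be conjugated by elements of $G$ so that their sum obeys the same upper bound as a sum of free random variables. The second is a rate of convergence of alternating projections to $P_\star$ that holds uniformly over all $\cX$, $\pi$ and $P$. The third identifies three as the least number of involutions with which a bounded number of projections suffices in general.

In more detail, Section \ref{sec:prelim} computes $P_\star$ and introduces a parameter $\kappa\ge1$, which measures how much the probability of leaving a state varies among states of equal probability. Write $\cE_M$ for the Dirichlet form of $M$. In Section \ref{sec:ineq} we prove the matrix inequality (Theorem \ref{thm:free}) and deduce that some mixture $M$ of $m$ permuted copies of $P$ satisfies
\[
\cE_M\ge\Big(1-\sqrt{8\kappa/m}-1/m\Big)\cE_{P_\star}.
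\]
In Section \ref{sec:alt} we show that the result $R_n$ of $n$ alternating projections can be made to satisfy
\[
\norm{R_n-P_\star}\le 12\cdot2^{-n/8}\norm{P-P_\star},
\]
and that $O(\log(\kappa/\varepsilon))$ projections give a sampler that is optimal up to a factor $1-\varepsilon$. The order $\log\kappa$ cannot be improved. Section \ref{sec:three} concerns three versus two involutions, and Section \ref{sec:MH} treats Metropolis-Hastings. Proofs that use only standard techniques are deferred to Section \ref{sec:proofs}.

Two limitations should be stated. These are existence theorems: they give no way to evaluate the permutations in time polynomial in $\log|\cX|$. Also, we only locate the best exponent for alternating projections between $1/8$ and $1/2$.

\subsection{Related Work}

\citet{CHW} prove that cyclic projections converge, at a rate expressed through angles between subspaces. For uniform $\pi$ they reach $P_\star$ in the limit with $|\cX|-1$ transpositions, and for general $\pi$ they formulate the choice of permutations as an assignment problem. \citet{CW25} study averages over general groups and show that they improve the gap; the underlying convexity argument appears in \citet{BDPX}. \citet{CLW} reduce samplers that resample whole orbits to the lumped chain, and in structured cases obtain exact sampling from logarithmically many group actions. Such resampling is the idealized form of the jumps in the equi-energy sampler of \citet{KZW}. Speed-ups by a single permutation are proved by \citet{CD}, \citet{BHP} and \citet{Dub}, for uniform targets or for permutations drawn from the whole symmetric group. For arbitrary $\pi$, the best bound we know of comes from sampling $G$ independently and applying matrix concentration \citep{Tropp}. It requires $m$ of order $\varepsilon^{-2}\log|\cX|$ for additive error $\varepsilon$.

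Theorem \ref{thm:free} is modelled on the inequality of \citet{Voi} for sums of free variables. Two extreme cases were essentially known. If $\pi$ is uniform and the matrices annihilate constants, it follows from the work of \citet{MSS4} on Ramanujan graphs; see \citet{CM} and \citet{AR} for later results on permuted regular graphs. If $G$ acts by sign changes, it is a paving bound of the kind proved by \citet{MSS2} and sharpened by \citet{LR}. Recent progress on Kadison--Singer, such as \citet{EJ} and \citet{Kat}, concerns signed sums of matrices rather than conjugation by permutations.

Our proof borrows three ideas: interlacing for random swaps \citep{MSS4}, the replacement of one group by another with the same exterior powers \citep{MSS4,HPS}, and a barrier argument for repeated derivatives \citep{LR}. What is new is a bound for any number of levels of any sizes, and for matrices that couple the $G$-invariant functions to the others. This coupling is present for every Markov chain whose energy process is not itself Markov. Section \ref{sec:alt} also uses a local minimization in the style of \citet{BHKW}, and Lemma \ref{lem:select} is a selector argument as in \citet{BL}.

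\section{The average over all equi-probability permutations}\label{sec:prelim}

Let $|\cX|\ge2$ and let $\pi$ have full support. Adjoints, operator norms and the semidefinite order $\preceq$ refer to $\ell^2(\pi)$, and $\norm{A}_F^2=\Tr(A^*A)$. We write $\mathcal L(\pi)$ for the set of $\pi$-reversible transition matrices and $\Pi$ for the matrix whose rows all equal $\pi$. For $M\in\mathcal L(\pi)$, let $\cE_M(f)=\langle f,(I-M)f\rangle_\pi$. We denote by $\gamma(M)=1-\lambda_2(M)$ the spectral gap, by $t_{rel}(M)=1/\gamma(M)$ the relaxation time, by $c_{LS}(M)$ the log-Sobolev constant, and by $t_{av}(M)=\sum_{i\ge2}(1-\lambda_i(M))^{-1}$ the average hitting time.

Partition $\cX$ into \emph{levels} $V_1,\dots,V_k$, on each of which $\pi$ is constant. The main case is the partition into level sets of $\pi$, but any finer partition is allowed. For a permutation $\psi$ of $\cX$ put $Q_\psi f=f\circ\psi$. Let $G$ be the group of all $Q_\psi$ such that $\psi$ maps each level to itself. Its elements are unitary on $\ell^2(\pi)$. We count $I$ as an involution.

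Let $W_0$ be the space of functions that are constant on each level. For $1\le a\le k$, let $W_a$ be the space of functions supported on $V_a$ with sum zero, and put $W=W_1\oplus\dots\oplus W_k$. Write $E_0$, $E_a$ and $E_W$ for the corresponding orthogonal projections. Whenever $W_a$ is involved we ignore levels with one element. The $W_a$ with $a\ge1$ are non-trivial, absolutely irreducible and pairwise inequivalent representations of $G$. By Schur's lemma,
\begin{equation}\label{eq:EG}
\EG(A):=\frac1{|G|}\sum_{U\in G}UAU^*=E_0AE_0+\sum_{a\ge1}\tau_a(A)E_a,\qquad \tau_a(A):=\frac{\Tr(E_aA)}{\dim W_a}.
\end{equation}

For $P\in\mathcal L(\pi)$ define $P_\star:=\EG(P)$. On $W_0$ it acts as the lumped chain
\[
\widehat P(a,b):=\frac1{|V_a|}\sum_{x\in V_a}P(x,V_b).
\]
Let $\xi(x):=1-P(x,x)$, and let $\bar\xi_a$ be the average of $\xi$ over $V_a$. For irreducible $P$ set
\[
\kappa:=\max_a\max_{x\in V_a}\frac{\xi(x)}{\bar\xi_a},\qquad\text{so that}\qquad 1\le\kappa\le\min\Big\{\max_a|V_a|,\ \frac1{\min_x\xi(x)}\Big\}.
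\]

\begin{proposition}\label{prop:star}
Let $P\in\mathcal L(\pi)$ be irreducible, and put $\ell_a:=\tau_a(I-P)$.
\begin{enumerate}
\item We have $\bar\xi_a\le\ell_a\le2\bar\xi_a$ and $\gamma(P_\star)=\min\{\gamma(\widehat P),\min_a\ell_a\}$, where $\gamma(\widehat P)=\infty$ if $k=1$.
\item Every convex combination $M$ of the matrices $UPU^*$, $U\in G$, satisfies
\[
\gamma(M)\le\gamma(P_\star),\qquad c_{LS}(M)\le c_{LS}(P_\star),\qquad t_{av}(M)\ge t_{av}(P_\star).
\]
\item Let $\Omega$ equal $(I-P_\star)^{-1/2}$ on functions of mean zero and $0$ on constants, and let $A_P:=\Omega(P-P_\star)\Omega$. Then $\Omega$ commutes with $G$, and
\[
\EG(A_P)=0,\qquad -2\kappa I\preceq A_P\preceq I,\qquad \EG(A_P^2)\preceq2\kappa I.
\]
\end{enumerate}
\end{proposition}

The last item converts additive bounds into relative ones. If an average of conjugates of $A_P$ is $\preceq\varepsilon I$, then the same average $M$ of conjugates of $P$ satisfies $\cE_M\ge(1-\varepsilon)\cE_{P_\star}$. Likewise, a bound $\succeq-\varepsilon I$ gives $\cE_M\le(1+\varepsilon)\cE_{P_\star}$.

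\section{A Voiculescu inequality for permutations, and optimal mixtures}\label{sec:ineq}

The following inequality drives the results of this section and the next.

\begin{theorem}\label{thm:free}
Let $A_1,\dots,A_m$ be self-adjoint on $\ell^2(\pi)$, and let $\nu,\sigma\ge0$. Suppose that
\[
\EG(A_i)=0\ \text{ and }\ A_i\preceq\nu I\ \text{ for all }i,\qquad \sum_{i=1}^m\EG(A_i^2)\preceq\sigma^2I.
\]
Then there exist $U_1,\dots,U_m\in G$ such that
\[
\sum_{i=1}^mU_iA_iU_i^*\preceq(\nu+2\sigma)I.
\]
\end{theorem}

A real polynomial is \emph{real stable} if it has no zero at which all variables lie in the open upper half-plane. A real point $z$ is \emph{above the roots} of $p$ if $p(z')>0$ whenever $z'\ge z$ coordinatewise. We use the standard facts that non-zero partial derivatives, and non-zero specializations to real values, of real stable polynomials are real stable \citep{MSS2}. We also need a lemma, proved in Section \ref{sec:proofs}.

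\begin{lemma}\label{lem:stable}
Let $p(s,y)$ be real stable, of degree $m\ge1$ in the variable $s$, and let $(s_0,y_0)$ be above its roots. For $y\ge y_0$,
\[
p(s,y)=\alpha(y)\prod_{r=1}^m(s-\lambda_r(y)),\qquad\alpha(y)>0,\qquad\lambda_1(y)\le\dots\le\lambda_m(y)<s_0,
\]
and each $\lambda_r$ is non-increasing in each coordinate of $y$. Put $\Lambda=\sum_r\lambda_r$. For each coordinate $y_i$ and each $y\ge y_0$, there are $c_r\ge0$ with
\[
\frac{\partial_ip}{p}=\frac{\partial_i\alpha}{\alpha}+\sum_{r=1}^m\frac{c_r}{s-\lambda_r},\qquad\sum_{r=1}^mc_r=-\partial_i\Lambda.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:free}]
We may assume that $\sigma>0$ and $d:=\dim W\ge1$, since otherwise all $A_i$ vanish.

\emph{Step 1: interlacing.} In the basis $(\delta_x/\sqrt{\pi(x)})_x$, the $A_i$ are symmetric and $G$ consists of permutation matrices. Let $U_1,\dots,U_m$ be independent and uniform on $G$, and put
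\[
q(\theta):=\mathbb E\det\Big(\theta I-\sum_iU_iA_iU_i^*\Big).
\]
A random swap is a fixed transposition applied with some probability. Theorems 3.3 and 3.4 of \citet{MSS4} state the following for symmetric $A_i$ and independent $U_i$, each distributed as a product of independent random swaps: $q$ is real-rooted, and with positive probability the largest eigenvalue of $\sum_iU_iA_iU_i^*$ is at most the largest root of $q$. A uniform permutation is such a product, by Lemma 3.5 of the same paper. Hence so is a uniform element of $G$. It therefore suffices to fix $\theta\ge\nu+2\sigma$ and show that $q(\theta)>0$.

\emph{Step 2: change of group.} Complexify $\ell^2(\pi)$, and fix an orthonormal basis of each $W_a$, $a\ge1$. Together these form a basis $e_1,\dots,e_d$ of $W$. Let $\mathcal U$ be the group of unitaries that fix $W_0$ pointwise and preserve each $W_a$. Let $\mathcal B\subset\mathcal U$ consist of those that act on each $W_a$ by a signed permutation of its basis. The exterior algebra of $\ell^2(\pi)$ decomposes as
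\[
\bigoplus_{j_1,\dots,j_k}\big(\wedge W_0\big)\otimes\wedge^{j_1}W_1\otimes\dots\otimes\wedge^{j_k}W_k.
\]
For each of the groups $G$, $\mathcal B$ and $\mathcal U$, the representations $\wedge^{j_1}W_1\otimes\dots\otimes\wedge^{j_k}W_k$ are irreducible and pairwise inequivalent. For $G$, this holds because $\wedge^jW_a$ is the irreducible representation of the symmetric group on $V_a$ indexed by the hook $(|V_a|-j,1^j)$ \citep[Exercise 4.6]{FH}. For $\mathcal B$, the wedges of basis vectors carry distinct characters of the subgroup of sign changes, and those with given $(j_1,\dots,j_k)$ are permuted transitively up to sign. The claim for $\mathcal U$ follows.

The three groups thus have the same commutant on the exterior algebra. Averaging by conjugation is the orthogonal projection onto this commutant. For any fixed matrices $Z$ and $A$, the determinant $\det(Z-UAU^*)$ is a linear function of $(\wedge U)(\wedge A)(\wedge U)^*$, by expansion in minors. Its mean is therefore the same under the three Haar measures. Applying this to one index $i$ at a time, we see that $q$ is unchanged if we conjugate each $A_i$ by any element of $\mathcal U$ and then draw the $U_i$ uniformly from $\mathcal B$.

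Every complex square matrix is unitarily similar to one with constant diagonal \citep[Section 2.2]{HJ}. Apply this to the compression of $A_i+\sqrt{-1}\,A_i^2$ to each $W_a$. We may then assume that $A_i$ and $A_i^2$ both have constant diagonal on $W_a$, with values $0$ and $\tau_a(A_i^2)$. Permuting the basis of $W_a$ preserves this property. Conditioning on the permutation parts of the $U_i$, we are reduced to proving that
\begin{equation}\label{eq:signs}
\mathbb E\det\Big(\theta I-\sum_iD_iA_iD_i\Big)>0.
\end{equation}
Here each $D_i$ is the identity on $W_0$ and multiplies each $e_j$ by an independent uniform sign. By \eqref{eq:EG}, the Hermitian matrices $A_i$ satisfy, in block form on $W_0\oplus W$,
\begin{equation}\label{eq:hyp}
A_i=\begin{pmatrix}0&Y_i^*\\Y_i&C_i\end{pmatrix}\preceq\nu I,\qquad\sum_iY_i^*Y_i\preceq\sigma^2I,\qquad\langle e_j,A_ie_j\rangle=0,\qquad\sum_i\langle e_j,A_i^2e_j\rangle\le\sigma^2.
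\end{equation}

\emph{Step 3: a single determinant.} For $Z=\mathrm{diag}(z_1,\dots,z_d)$, define on $W_0\oplus W^{\oplus m}$
\[
T(z):=\begin{pmatrix}\theta I&-Y_1^*&\cdots&-Y_m^*\\-Y_1&Z-C_1&&0\\\vdots&&\ddots&\\-Y_m&0&&Z-C_m\end{pmatrix},\qquad p(z):=\det T(z).
\]
The polynomial $p$ has degree $m$ in each variable, and the coefficient of $\prod_jz_j^m$ is positive. It is real stable. Indeed, if all $z_j$ have positive imaginary part and $T(z)v=0$, then $\mathrm{Im}\langle v,T(z)v\rangle=0$ forces $v\in W_0$, and then $\theta v=0$.

Let $J(f_0,f)=(f_0,D_1f,\dots,D_mf)$ for $f_0\in W_0$ and $f\in W$. With $z^\circ=(\theta/m,\dots,\theta/m)$, the matrix in \eqref{eq:signs} equals $J^*T(z^\circ)J$. A maximal minor of $J$ is non-zero only if its set of rows $S$ contains all the indices of $W_0$ and exactly one of the $m$ copies of each $e_j$. The minors of this kind are, up to sign, distinct monomials in the random signs, and so they are orthonormal. The Cauchy--Binet formula gives
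\begin{equation}\label{eq:CB}
\mathbb E\det\big(J^*T(z^\circ)J\big)=\sum_S\det T(z^\circ)_{S,S}=\frac{(\partial_1^{m-1}\cdots\partial_d^{m-1}p)(z^\circ)}{((m-1)!)^d}.
\end{equation}

\emph{Step 4: the initial barrier.} Put $t:=\nu+\sigma$ and $T=T(t,\dots,t)$. We have $tI-C_l\succeq\sigma I$ for every $l$. Eliminating the blocks $l\ne i$ from $T$ leaves the Schur complement
\[
\begin{pmatrix}\theta I-\sum_{l\ne i}Y_l^*(tI-C_l)^{-1}Y_l&0\\0&tI\end{pmatrix}-A_i\ \succeq\ tI-A_i\ \succeq\ \sigma I,
\]
where we used \eqref{eq:hyp} and $\theta-\sigma\ge t$. Thus $T$ is positive definite, and $(t,\dots,t)$ is above the roots of $p$. Moreover, the compression of $T^{-1}$ to the sum of $W_0$ and the $i$th copy of $W$ is $\preceq(tI-A_i)^{-1}$. For $\lambda<t$,
\begin{equation}\label{eq:res}
\frac1{t-\lambda}=\frac1t+\frac\lambda{t^2}+\frac{\lambda^2}{t^2(t-\lambda)}.
\end{equation}
Together with \eqref{eq:hyp}, this yields
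\[
\partial_j\log p(t,\dots,t)\le\sum_i\langle e_j,(tI-A_i)^{-1}e_j\rangle\le\frac mt+\frac\sigma{t^2}.
\]

\emph{Step 5: moving the barrier.} Let $p_l=\partial_1^{m-1}\cdots\partial_l^{m-1}p$. Let $z^{(l)}$ have its first $l$ coordinates equal to $\theta/m$ and the others equal to $t$. We prove by induction on $l$ that $z^{(l)}$ is above the roots of $p_l$, and that
\begin{equation}\label{eq:barrier}
\partial_j\log p_l(z^{(l)})\le\frac mt+\frac\sigma{t^2}\qquad\text{for all }j>l.
\end{equation}
Step 4 is the case $l=0$. For the inductive step write $s=z_{l+1}$, let $y$ be the remaining variables, and write $z^{(l)}=(t,y_0)$. Apply Lemma \ref{lem:stable} to $p_l(s,y)$.

We first claim that $\lambda_r(y_0)\ge0$ for all $r$. The monomial in $y$ of highest degree in every variable has as its coefficient in $p_l$ a positive multiple of
\[
\det\begin{pmatrix}\theta I&-Y^*\\-Y&sI_m\end{pmatrix},
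\]
where the $i$th row of $Y$ is row $l+1$ of $Y_i$. Here we used that the $C_i$ have zero diagonal. The roots of this determinant in $s$ are the eigenvalues of $YY^*/\theta$, which are non-negative. They are the limits of the $\lambda_r(y)$ as all coordinates of $y$ tend to $+\infty$. The claim follows because the $\lambda_r$ are non-increasing.

Next, \eqref{eq:res} and \eqref{eq:barrier} give
\[
\frac mt+\frac{\Lambda(y_0)}{t^2}\le\sum_r\frac1{t-\lambda_r(y_0)}\le\frac mt+\frac\sigma{t^2}.
\]
Hence $\Lambda(y_0)\le\sigma$, and so
\begin{equation}\label{eq:room}
\theta-\Lambda(y_0)\ge t\ge t-\lambda_r(y_0)>0\qquad\text{for all }r.
\end{equation}
Now $p_{l+1}(s,y)=(m-1)!\,\alpha(y)\,(ms-\Lambda(y))$. Since $\Lambda$ is non-increasing, \eqref{eq:room} shows that $z^{(l+1)}=(\theta/m,y_0)$ is above the roots of $p_{l+1}$. For $j>l+1$, Lemma \ref{lem:stable} and \eqref{eq:room} give
\[
\partial_j\log p_{l+1}(z^{(l+1)})=\frac{\partial_j\alpha}\alpha+\frac{\sum_rc_r}{\theta-\Lambda}\le\frac{\partial_j\alpha}\alpha+\sum_r\frac{c_r}{t-\lambda_r}=\partial_j\log p_l(z^{(l)}).
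\]
This completes the induction. At $l=d$ we obtain $p_d(z^\circ)>0$, which is \eqref{eq:signs} by \eqref{eq:CB}.
\end{proof}

\begin{theorem}[Mixtures of permuted chains]\label{thm:mix}
Let $P\in\mathcal L(\pi)$ and $m\ge1$. There exist $U_1,\dots,U_m\in G$ such that $M=\frac1m\sum_iU_iPU_i^*$ satisfies
\[
M\preceq P_\star+\Big(\frac2{\sqrt m}+\frac2m\Big)I.
\]
If $P$ is irreducible, there is also a choice of $U_1,\dots,U_m$ for which
\[
\cE_M\ge\Big(1-\sqrt{8\kappa/m}-1/m\Big)\cE_{P_\star}.
\]
\end{theorem}

\begin{proof}
We have $P-P_\star\preceq2I$ and $\EG((P-P_\star)^2)=\EG(P^2)-P_\star^2\preceq I$. Apply Theorem \ref{thm:free} with $A_i=P-P_\star$, $\nu=2$ and $\sigma^2=m$. For the second bound take $A_i=A_P$, $\nu=1$ and $\sigma^2=2\kappa m$, as permitted by Proposition \ref{prop:star}.
\end{proof}

\begin{remark}[Sharpness]\label{rem:AB}
Let $\pi$ be uniform on $N$ points, forming one level, and let $P$ be a perfect matching. Then $\lambda_2(P_\star)=-1/(N-1)$. Any $M$ as above is the walk on an $m$-regular multigraph, so $\lambda_2(M)\ge2\sqrt{m-1}/m-o(1)$ as $N\to\infty$ by the Alon--Boppana bound \citep{Nilli}. Hence the term $2/\sqrt m$ in Theorem \ref{thm:mix} and the term $2\sigma$ in Theorem \ref{thm:free} cannot be multiplied by any constant less than one.
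\end{remark}

\section{A dimension-free rate for alternating projections}\label{sec:alt}

Given involutions $Q_0,Q_1,\ldots\in G$, the alternating projections of \citet{CHW} are
\begin{equation}\label{eq:Rn}
R_0:=P,\qquad R_{j+1}:=\tfrac12(R_j+Q_jR_jQ_j).
\end{equation}
One step of $R_n$ can be simulated with one step of $P$ and at most $2n$ evaluations of involutions.

\begin{theorem}\label{thm:alt}
Let $P\in\mathcal L(\pi)$ and $n\ge0$. There exist involutions $Q_0,\dots,Q_{n-1}\in G$ such that
\[
\norm{R_n-P_\star}\le12\cdot2^{-n/8}\norm{P-P_\star}.
\]
If $P$ is irreducible, there is also a choice of the involutions for which
\[
|\cE_{R_n}(f)-\cE_{P_\star}(f)|\le24\,\kappa\,2^{-n/8}\,\cE_{P_\star}(f)\qquad\text{for all }f.
\]
\end{theorem}

\begin{proof}
Let $A$ be self-adjoint with $\EG(A)=0$. We show that $n$ projections, applied to $A$ as in \eqref{eq:Rn}, can reduce its norm to $12\cdot2^{-n/8}\norm A$. The two claims are the cases $A=P-P_\star$ and $A=A_P$. Define
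\[
r(A):=\norm{E_WA},\qquad s(A):=\max_{a\ge1}\frac{\norm{E_aA}_F}{\sqrt{\dim W_a}},\qquad A^U:=\tfrac12(A+UAU^*).
\]
Both $r$ and $s$ are seminorms invariant under conjugation by $G$, so neither increases under $A\mapsto A^U$. Since $E_0AE_0=0$, we have $s(A)\le r(A)\le\norm A\le2r(A)$.

\emph{Step 1: some $U\in G$ satisfies $s(A^U)\le s(A)/\sqrt2$.} For $0\le a,b\le k$ let
\[
F_{ab}(U):=\Tr\big((E_aAE_b)^*\,UE_aAE_bU^*\big).
\]
Then $F_{ab}=F_{ba}$, and
\[
\norm{E_aA^U}_F^2=\tfrac12\norm{E_aA}_F^2+\tfrac12\sum_bF_{ab}(U).
\]
Choose $U$ to minimize $\sum_{a\le b}F_{ab}(U)$, and fix $a\ge1$. The terms that depend on the restriction of $U$ to $V_a$ add up to $\sum_bF_{ab}(U)$. If this restriction is resampled uniformly, each of these terms has mean zero. For $b\neq a$ this is because $W_a$ has no invariant vector, and for $b=a$ it is because $\tau_a(A)=0$. By minimality, $\sum_bF_{ab}(U)\le0$ for every $a\ge1$, as required.

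\emph{Step 2: some $U\in G$ satisfies $r(A^U)\le r(A)/\sqrt2+s(A)$.} Write $r=r(A)$, $s=s(A)$, $X=E_WA$ and $B=XX^*$. Then $0\preceq B\preceq r^2I$, and $0\preceq\EG(B)\preceq s^2I$ by \eqref{eq:EG}. The matrix $B'=B-\EG(B)$ satisfies $B'\preceq r^2I$ and $\EG(B'^2)\preceq\EG(B^2)\preceq r^2s^2I$. Apply Theorem \ref{thm:free} to two copies of $B'$, and put $U=U_1^*U_2$. This gives
\[
B+UBU^*\preceq(r^2+2\sqrt2\,rs+2s^2)I=(r+\sqrt2\,s)^2I.
\]
The claim follows because $E_WA^U=\frac12(X+UXU^*)$ and
\[
(X+UXU^*)(X+UXU^*)^*\preceq2(B+UBU^*).
\]

\emph{Step 3: two projections do at least as well as any $U$.} Every cycle is a product of two involutions of its support. So every $U\in G$ can be written as $U=Q'Q$ with involutions $Q,Q'\in G$. Expanding both sides shows that
\[
(A^Q)^{Q'}=(A^U)^{Q'}.
\]
Hence projecting with $Q$ and then with $Q'$ achieves the bounds of Step 1 or Step 2.

Let $l=\lfloor n/4\rfloor$. Using Step 1 $l$ times makes $s\le2^{-l/2}\norm A$. Using Step 2 $l$ times after that makes
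\[
r\le2^{-l/2}\Big(1+\sum_{j\ge0}2^{-j/2}\Big)\norm A=(3+\sqrt2)\,2^{-l/2}\norm A.
\]
This takes $4l$ projections, and we set the remaining involutions equal to $I$. Finally, $2(3+\sqrt2)\,2^{3/8}<12$.
\end{proof}

Combining Theorem \ref{thm:alt} with Proposition \ref{prop:star} shows that one sampler of small depth is nearly optimal for several criteria at once.

\begin{corollary}\label{cor:opt}
Let $P\in\mathcal L(\pi)$ be irreducible, $\varepsilon\in(0,1)$ and $n\ge8\log_2(24\kappa/\varepsilon)$. There exist $n$ involutions in $G$ such that, for every convex combination $M$ of the matrices $UPU^*$, $U\in G$,
\[
\gamma(R_n)\ge(1-\varepsilon)\gamma(M),\qquad c_{LS}(R_n)\ge(1-\varepsilon)c_{LS}(M),\qquad t_{av}(R_n)\le\frac{t_{av}(M)}{1-\varepsilon}.
\]
In particular, $\gamma(R_n)\ge(1-\varepsilon)\min\{\gamma(\widehat P),\min_a\ell_a\}$.
\end{corollary}

\begin{remark}[Lower bounds]
Since $R_n$ is an average of $2^n$ conjugates, Remark \ref{rem:AB} shows that the exponent $1/8$ cannot be raised above $1/2$. The dependence on $\kappa$ is also necessary. Let $\pi$ be uniform, let $P_0$ match up a fraction $1/K$ of the states and fix the rest, and let $P=(1-\eta)P_0+\eta\Pi$. Then $\kappa\le K$ and $\gamma(P_\star)\ge(1-\eta)/K$. If $2^n<K$, some state is fixed by all $2^n$ conjugates of $P_0$. Thus $\gamma(R_n)=\eta$, which can be arbitrarily small.
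\end{remark}

\begin{remark}[Kadison--Singer paving]
If every level has two elements, then $G$ acts on $W$ by all sign changes of a basis. Let $A$ be a symmetric matrix on $W$ with zero diagonal. For small $\eta$, the matrix $P=\Pi+\eta A$ lies in $\mathcal L(\pi)$, and $P_\star=\Pi$. The involutions divide the basis into at most $2^n$ classes according to their signs, and $R_n-\Pi$ is the block-diagonal part of $\eta A$. In this case Theorem \ref{thm:alt} is the paving theorem of \citet{MSS2} for real symmetric matrices, with other constants.
\end{remark}

\begin{remark}[Other groups]
There is no such theorem for general subgroups of $G$. Let $\mathbb Z_2^d$ act on $\bigoplus_{\chi\ne1}\mathbb R^2$ by $\mathrm{diag}(1,\chi)$, where $\chi$ runs over its non-trivial characters, and let $A$ exchange the two coordinates of every summand. The group average of $A$ is zero. Yet any $d-1$ group elements lie in the kernel of some $\chi\neq1$, so averaging over them leaves the norm of $A$ equal to one.
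\end{remark}

\section{The minimal number of involutions}\label{sec:three}

Theorem \ref{thm:alt} uses a fresh involution at each step. In the cyclic scheme of \citet{CHW}, a fixed list of involutions is repeated. We now determine how long this list must be to reach $P_\star$ up to a constant in a bounded number of steps. We make no attempt to optimize the constants.

\begin{theorem}\label{thm:three}
There are universal constants $n_0$ and $c>0$ with the following property. Let $P\in\mathcal L(\pi)$ be irreducible, and let $\delta=\min_x\xi(x)$. There exist three involutions $Q_0,Q_1,Q_2\in G$ such that, with $Q_j=Q_{j\bmod3}$ in \eqref{eq:Rn},
\[
\cE_{R_n}\ge c\,\delta^2\,\cE_{P_\star}\qquad\text{for all }n\ge n_0.
\]
\end{theorem}

\begin{proposition}\label{prop:two}
For every $N\ge2$ there is an irreducible reversible chain on $2N$ states, with $\delta\ge1/4$ and $\gamma(P_\star)\ge1/4$, such that $\gamma(R_n)\le20n^2/N^2$ for all $n\ge1$ whenever the projections use only two equi-probability involutions.
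\end{proposition}

In this section write $\cE=\cE_P$ and $w(x,y)=\pi(x)P(x,y)$, and extend $w$ additively to sets. Put $\mu(x)=\pi(x)\xi(x)$ and $\norm h_\mu^2=\sum_x\mu(x)h(x)^2$. Note that $\cE(h)\le2\norm h_\mu^2$.

\begin{lemma}\label{lem:select}
Given disjoint sets of $25$ states each, there is a set $S_1$ consisting of one state from each of them such that $\cE(h)\ge\frac13\norm h_\mu^2$ for every $h$ supported on $S_1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:three}]
We use the existence of expanders \citep{HLW} in the following form. There is a constant $D$ such that every finite set carries a loopless multigraph of maximum degree at most $D$ with
\begin{equation}\label{eq:exp}
\sum_b(\phi_b-\bar\phi)^2\lesssim\sum_{\text{edges }\{b,b'\}}(\phi_b-\phi_{b'})^2\qquad\text{for all }\phi.
\end{equation}
Here $\bar\phi$ is the average of $\phi$, and $\lesssim$ hides a universal constant.

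\emph{Step 1: construction.} Put $L=25(D+2)$. Cut each level with at least $L$ states into \emph{large cells} with sizes in $[L,2L)$. Each other level with at least two states is a \emph{small cell}. Let $\pi_b$ be the common value of $\pi$ on the cell $b$.

In each large cell fix $D+2$ disjoint sets of $25$ states, and let $S_1$ be given by Lemma \ref{lem:select}. Call two of the selected states in the cell $x_b$ and $x_b'$, and call the other $D$ its \emph{ports}. In each small cell choose any two states $x_b\neq x_b'$. Write $p_b=\{x_b,x_b'\}$.

Let $\mathcal A$ be a set of small cells that maximizes
\[
\sum_{b\in\mathcal A}\Big(\frac{\delta\pi_b}2-w(p_b,S_1)\Big)-\sum_{\{b,b'\}\subseteq\mathcal A,\ b\ne b'}w(p_b,p_{b'}).
\]
Put $S_2=\bigcup_{b\in\mathcal A}p_b$ and $S=S_1\cup S_2$. Removing or adding one small cell shows that
\begin{equation}\label{eq:cut}
w(p_b,S\setminus p_b)\le\frac{\delta\pi_b}2\quad\text{if }b\in\mathcal A,\qquad w(p_b,S)\ge\frac{\delta\pi_b}2\quad\text{if }b\text{ is small and }b\notin\mathcal A.
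\end{equation}

Place a multigraph satisfying \eqref{eq:exp} on the large cells of each level. For each of its edges, let $\psi_0$ exchange a port of one endpoint with a port of the other, using each port at most once. Let $\psi_0$ also exchange $x_b$ and $x_b'$ whenever $b$ is large or lies in $\mathcal A$, and let it fix all other states. Let $\rho$ act on each cell as a single cycle with $\rho(x_b)=x_b'$, and fix the states outside the cells. Write $\rho=\psi_1\circ\psi_2$ with level-preserving involutions $\psi_1,\psi_2$, and set $Q_i=Q_{\psi_i}$.

\emph{Step 2: if $h\circ\psi_0=-h$, then $\norm h_\pi^2\le58\,\cE(h)/\delta$.} Such an $h$ vanishes outside $S$. Let $x\in S_2$. By \eqref{eq:cut}, the states $y$ that lie outside $S$ or equal $\psi_0(x)$ receive total weight $\sum_yw(x,y)\ge\mu(x)/2$. For each of them, $(h(x)-h(y))^2\ge h(x)^2$. Summing over $x$ gives $\norm{h1_{S_2}}_\mu^2\le4\cE(h)$. By Lemma \ref{lem:select},
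\[
\tfrac13\norm{h1_{S_1}}_\mu^2\le\cE(h1_{S_1})\le2\cE(h)+2\cE(h1_{S_2})\le18\cE(h).
\]
The claim follows since $\mu\ge\delta\pi$.

\emph{Step 3: the levels that meet $S$.} Fix $f$, and put
\[
f_j:=f\circ\rho^j,\qquad\mathcal D:=\max_{0\le j\le2L}\max\{\cE(f_j),\cE(f_j\circ\psi_0)\}.
\]
Step 2 applies to $h=f_j-f_j\circ\psi_0$ and gives $\norm h_\pi^2\lesssim\mathcal D/\delta$. If $b$ is large or lies in $\mathcal A$, then $h(x_b)=f(\rho^jx_b)-f(\rho^{j+1}x_b)$. As $j$ runs from $0$ to $2L-1$, these differences go around the whole cell. Therefore
\[
\sum_{b\text{ large or in }\mathcal A}\pi_b\Big(\max_bf-\min_bf\Big)^2\lesssim\mathcal D/\delta.
\]
The case $j=0$ also bounds the $\pi$-weighted sum of the squared differences of $f$ between exchanged ports. Applying \eqref{eq:exp} to $\phi_b=f(x_b)$ in each level made of large cells, we obtain
\begin{equation}\label{eq:seeded}
\sum_{a:\,V_a\cap S\ne\emptyset}\norm{E_af}_\pi^2\lesssim\mathcal D/\delta.
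\end{equation}

\emph{Step 4: the other levels.} For each small cell $b\notin\mathcal A$, \eqref{eq:cut} provides $y_b\in p_b$ with $w(y_b,S)\ge\delta\pi_b/4$. Let $h=f_j-f_{j+1}$ with $0\le j<2L$. Then $\cE(h)\le4\mathcal D$. Since $\rho$ preserves levels, \eqref{eq:seeded} gives $\norm{h1_S}_\pi^2\lesssim\mathcal D/\delta$. Using $h(y_b)^2\le2(h(y_b)-h(y))^2+2h(y)^2$ and summing over these cells $b$,
\[
\frac\delta4\sum_b\pi_bh(y_b)^2\le\sum_b\sum_{y\in S}w(y_b,y)h(y_b)^2\le4\cE(h)+2\norm{h1_S}_\pi^2\lesssim\mathcal D/\delta.
\]
As $j$ varies, the differences $h(y_b)$ again go around the whole cell. Together with \eqref{eq:seeded}, this yields $\norm{E_Wf}_\pi^2\lesssim\mathcal D/\delta^2$.

\emph{Step 5: conclusion.} By \eqref{eq:EG} and $\ell_a\le2$,
\[
\cE_{P_\star}(f)\le\cE(E_0f)+2\norm{E_Wf}_\pi^2\le2\cE(f)+6\norm{E_Wf}_\pi^2\lesssim\mathcal D/\delta^2.
\]
On the other hand, with indices of $\psi$ taken modulo $3$,
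\begin{equation}\label{eq:words}
\cE_{R_n}(f)=2^{-n}\sum_{\epsilon\in\{0,1\}^n}\cE\big(f\circ\psi_{n-1}^{\epsilon_{n-1}}\circ\dots\circ\psi_0^{\epsilon_0}\big).
\end{equation}
For $n=n_0:=3(4L+1)$, every word of length at most $4L+1$ in $\psi_0,\psi_1,\psi_2$ occurs in this sum. Hence $\cE_{R_{n_0}}(f)\ge2^{-n_0}\mathcal D$, which proves the claim for $n=n_0$. Further projections preserve the inequality, because $\cE_{P_\star}$ is $G$-invariant.
\end{proof}

\section{Application to Metropolis-Hastings}\label{sec:MH}

Let $\pi\propto e^{-\beta H}$ with $\beta>0$, and take the level sets of $H$ as the levels. Let $P_\beta$ be the Metropolis-Hastings chain for a symmetric irreducible proposal with zero diagonal. Suppose that one proposed move changes $H$ by at most $\Delta$. Then $\xi\ge e^{-\beta\Delta}$ and $\kappa\le e^{\beta\Delta}$. Proposition \ref{prop:star} and Corollary \ref{cor:opt} with $\varepsilon=1/2$ give the following.

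\begin{corollary}\label{cor:MH}
For every $n\ge45+12\beta\Delta$, there exist $n$ energy-preserving involutions such that
\[
t_{rel}(\widehat P_\beta)\le t_{rel}(R_n)\le2\max\{t_{rel}(\widehat P_\beta),\,e^{\beta\Delta}\}.
\]
The lower bound holds for every choice of energy-preserving involutions.
\end{corollary}

Thus, for a spin system with bounded local energy changes at a fixed temperature, boundedly many projections leave only the bottlenecks of the one-dimensional chain $\widehat P_\beta$. No symmetry of $H$ is needed.

As an example, let $\Delta\ge3$ be odd, and let $C$ be an $r\times N$ matrix over $\mathbb F_2$ of rank $r\ge2\Delta$ with exactly $\Delta$ ones in each column. On $\cX=\mathbb F_2^N$, let $H(x)=|Cx|$ be the number of violated parity checks. The proposal flips one uniformly chosen coordinate.

\begin{proposition}\label{prop:code}
In the parity-check model, $t_{rel}(\widehat P_\beta)\le5re^{(2\Delta+1)\beta}$. Hence $\lceil45+12\beta\Delta\rceil$ suitable projections give
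\[
t_{rel}(R_n)\le10Ne^{(2\Delta+1)\beta}.
\]
Suppose in addition that, for some integer $u\ge1$ and some $c>0$, every $x$ of weight $u$ has $H(x)\ge cN$, and that the kernel of $C$ contains a vector of weight greater than $2u$. Then $t_{rel}(P_\beta)\ge\frac12e^{(\beta c-\ln2)N}$.
\end{proposition}

The additional hypothesis describes the extensive energy barriers of expander codes \citep{SS}. For these models at low temperature, the relaxation time falls from exponential to linear in $N$, with a number of projections that does not depend on $N$.

\section{Proofs of results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:star}}

We have
\[
\Tr(E_a(I-P))=\sum_{x\in V_a}\xi(x)-\frac1{|V_a|}\sum_{x\in V_a}P(x,\cX\setminus V_a).
\]
Since $0\le P(x,\cX\setminus V_a)\le\xi(x)$, this lies between $(|V_a|-1)\bar\xi_a$ and $|V_a|\bar\xi_a$. That gives the bounds on $\ell_a$. The formula for $\gamma(P_\star)$ follows from \eqref{eq:EG}.

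For the second item, note that $\EG(M)=P_\star$. The functionals $\gamma$ and $c_{LS}$ are infima of affine functions of $M$, so they are concave. The functional $t_{av}$ is the trace of $(I-M)^{-1}$ on functions of mean zero, so it is convex. All three are invariant under conjugation by $G$, and Jensen's inequality applies.

For the third item, $P_\star$ is irreducible and commutes with $G$. So $\Omega$ is well defined and commutes with $G$. We have $\cE_P(E_0f)=\cE_{P_\star}(E_0f)$ and
\[
\cE_P(E_Wf)\le2\sum_x\pi(x)\xi(x)(E_Wf)(x)^2\le2\kappa\sum_{a\ge1}\ell_a\norm{E_af}_\pi^2=2\kappa\,\cE_{P_\star}(E_Wf).
\]
The triangle inequality for $\cE_P^{1/2}$ and the Cauchy--Schwarz inequality give $\cE_P\le(1+2\kappa)\cE_{P_\star}$. On functions of mean zero, $B=\Omega(I-P)\Omega$ therefore satisfies $0\preceq B\preceq(1+2\kappa)I$ and $\EG(B)=I$. There $A_P=I-B$, so $A_P^2\preceq I+(2\kappa-1)B$, and the claims follow.

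\subsection{Proof of Lemma \ref{lem:stable}}

For real $y\ge y_0$, the polynomial $p(\cdot,y)$ is non-zero and real-rooted, with all roots below $s_0$. If all variables lie in the upper half-plane, factoring $p$ in the variable $y_i$ shows that $\mathrm{Im}(\partial_ip/p)\le0$. Letting $y$ become real, we find that $s\mapsto(\partial_ip/p)(s,y)$ maps the upper half-plane into the closed lower half-plane. A real rational function with this property has only simple real poles, with positive residues, and it is non-increasing between them.

The same argument applies to any pair of variables. So on the orthant above $(s_0,y_0)$, the function $\partial_sp/p$ is non-negative and non-increasing in every variable. If it vanished at one point, it would vanish on a whole orthant, and then $\partial_sp\equiv0$. Hence $(s_0,y_0)$ is above the roots of $\partial_sp$. Iterating gives $\alpha=\partial_s^mp/m!>0$ for $y\ge y_0$.

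The partial fraction expansion follows, and comparing coefficients of $1/s$ at infinity gives $\sum_rc_r=-\partial_i\Lambda$. Finally, restrict $y$ to a half-line in direction $i$. Outside finitely many points, the roots are smooth and have locally constant multiplicities. The residue at a root $\lambda$ is then $-\partial_i\lambda$ times its multiplicity. Thus $\partial_i\lambda\le0$, and by continuity each $\lambda_r$ is non-increasing.

\subsection{Proof of Lemma \ref{lem:select}}

Theorem 1.4 of \citet{MSS2} states the following. If $v_i$ are independent, finitely supported random vectors with $\sum_i\mathbb Ev_iv_i^*=I$ and $\mathbb E\norm{v_i}^2\le\epsilon$, then $\norm{\sum_iv_iv_i^*}\le(1+\sqrt\epsilon)^2$ with positive probability. By adding short deterministic vectors, it suffices to assume that $\sum_i\mathbb Ev_iv_i^*\preceq I$.

Let $K(x,y)=w(x,y)/\sqrt{\mu(x)\mu(y)}$ for $x\ne y$, and $K(x,x)=0$. This symmetric matrix is similar to a stochastic one. So $(I+K)/2$ is the Gram matrix of vectors $u_x$ with $\norm{u_x}^2=1/2$ and $\sum_xu_xu_x^*\preceq I$. Take $v_i=5u_x$, with $x$ uniform in the $i$th set, and $\epsilon=25/2$. We obtain $S_1$ with
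\[
\Big\lVert\sum_{x\in S_1}u_xu_x^*\Big\rVert\le\Big(\frac15+\frac1{\sqrt2}\Big)^2<\frac56.
\]
The principal submatrix of $K$ on $S_1$ is therefore $\preceq\frac23I$. Since $\cE(h)$ is the Euclidean quadratic form of $I-K$ at $\sqrt\mu\,h$, the lemma follows.

\subsection{Proof of Proposition \ref{prop:two}}

Take states $x_1,\dots,x_N$ of equal mass $\pi_0$, and states $y_1,\dots,y_N$ with distinct masses in $(\pi_0,2\pi_0)$. Let $w(x_i,y_i)=\pi_0/2$, let $w(x_i,x_j)=\pi_0/N^3$ for $i\ne j$, and allow no other moves between distinct states. Then $\delta\ge1/4$. For $f\in W_0$,
\[
\mathrm{Var}_\pi(f)\le\sum_i\pi(y_i)(f(y_i)-f(x_i))^2\le4\cE(f).
\]
So $\gamma(P_\star)\ge1/4$ by Proposition \ref{prop:star}.

Two equi-probability involutions fix every $y_i$, and they join the $x_i$ into disjoint paths and cycles. Relabel the pairs $(x_i,y_i)$ so that each involution changes the index by at most $2$. This is done by listing the components one after another and folding each cycle. Put $f(x_i)=f(y_i)=i$. For any word $\psi$ of length at most $n$ in the two involutions,
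\[
\cE(f\circ\psi)\le2N\pi_0n^2+\tfrac12N\pi_0\le\tfrac52N\pi_0n^2.
\]
Also $\mathrm{Var}_\pi(f)\ge N\pi_0(N^2-1)/6\ge\pi_0N^3/8$. As in \eqref{eq:words}, $\cE_{R_n}(f)$ is an average of such terms, and so $\gamma(R_n)\le20n^2/N^2$.

\subsection{Proof of Proposition \ref{prop:code}}

Since $C$ has full row rank, under $\pi$ the vector $y=Cx$ has independent Bernoulli coordinates with parameter $1/(1+e^\beta)$. A function in $W_0$ has the form $f(x)=F(y)$ with $F$ symmetric. Hence $\Theta:=\mathbb E(F(y+v)-F(y))^2$ takes the same value for all $v$ of weight $\Delta$, and $\cE_{P_\beta}(f)\ge\frac12e^{-\beta\Delta}\Theta$.

Choose disjoint subsets $I_1,I_2,I_3$ of $\{2,\dots,r\}$ with sizes $(\Delta-1)/2$, $(\Delta-1)/2$ and $(\Delta+1)/2$. The indicator vectors $v_1,v_2,v_3$ of $\{1\}\cup I_1\cup I_2$, $I_1\cup I_3$ and $I_2\cup I_3$ have weight $\Delta$, and their sum is the first unit vector $e_1$. The law of $y+v$ has density at most $e^{\beta|v|}$ with respect to that of $y$, and $|v_1+v_2|=\Delta+1$. Telescoping and the Efron--Stein inequality give
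\[
\mathrm{Var}_\pi(f)\le\frac r4\,\mathbb E(F(y+e_1)-F(y))^2\le\frac{9r}4e^{\beta(\Delta+1)}\Theta\le5re^{(2\Delta+1)\beta}\cE_{P_\beta}(f).
\]
This bounds $t_{rel}(\widehat P_\beta)$, and Corollary \ref{cor:MH} then bounds $t_{rel}(R_n)$.

For the last claim, let $B=\{x:|x|\le u\}$. Its translate by the given kernel vector is disjoint from it and has the same mass, so $\pi(B)\le1/2$. The flow out of $B$ is at most $\pi(|x|=u)\le2^Ne^{-\beta cN}\pi(B)$. Testing with $1_B$ gives $\gamma(P_\beta)\le2\cdot2^Ne^{-\beta cN}$.

\begin{thebibliography}{99}\small

\bibitem[Alev and Rao(2026)]{AR} V.~L. Alev and S.~Rao. Rotating walks, derandomized squares, and permutation conjugated walks. arXiv:2611.13693, 2026.

\bibitem[Ben-Hamou and Peres(2023)]{BHP} A.~Ben-Hamou and Y.~Peres. Cutoff for permuted Markov chains. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 59, 2023.

\bibitem[Berman et~al.(1988)]{BHKW} K.~Berman, H.~Halpern, V.~Kaftal and G.~Weiss. Matrix norm inequalities and the relative Dixmier property. \emph{Integral Equations Operator Theory}, 11, 1988.

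\bibitem[Bownik and Londner(2019)]{BL} M.~Bownik and I.~Londner. On syndetic Riesz sequences. \emph{Israel J. Math.}, 233, 2019.

\bibitem[Boyd et~al.(2009)]{BDPX} S.~Boyd, P.~Diaconis, P.~Parrilo and L.~Xiao. Fastest mixing Markov chain on graphs with symmetries. \emph{SIAM J. Optim.}, 20, 2009.

\bibitem[Chatterjee and Diaconis(2020)]{CD} S.~Chatterjee and P.~Diaconis. Speeding up Markov chains with deterministic jumps. \emph{Probab. Theory Related Fields}, 178, 2020.

\bibitem[Choi et~al.(2024)]{CHW} M.~C.~H. Choi, M.~Hird and Y.~Wang. Improving the convergence of Markov chains via permutations and projections. arXiv:2411.08295, 2024.

\bibitem[Choi et~al.(2025)]{CLW} M.~C.~H. Choi, R.~J.~Y. Lim and Y.~Wang. Group-averaged Markov chains II: tuning of group action in finite state space. arXiv:2512.13067, 2025.

\bibitem[Choi and Wang(2025)]{CW25} M.~C.~H. Choi and Y.~Wang. Group-averaged Markov chains: mixing improvement. arXiv:2509.02996, 2025.

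\bibitem[Cohen and Maor(2023)]{CM} G.~Cohen and G.~Maor. Random walks on rotating expanders. In \emph{STOC}, 2023.

\bibitem[Dubail(2024)]{Dub} B.~Dubail. Cutoff for mixtures of permuted Markov chains: reversible case. arXiv:2401.03937, 2024.

\bibitem[Ezeunala and Jiang(2026)]{EJ} E.~Ezeunala and H.~Jiang. Kadison--Singer in deterministic polynomial time. arXiv:2609.17266, 2026.

\bibitem[Fulton and Harris(1991)]{FH} W.~Fulton and J.~Harris. \emph{Representation Theory: A First Course}. Springer, 1991.

\bibitem[Hall et~al.(2018)]{HPS} C.~Hall, D.~Puder and W.~F. Sawin. Ramanujan coverings of graphs. \emph{Adv. Math.}, 323, 2018.

\bibitem[Hoory et~al.(2006)]{HLW} S.~Hoory, N.~Linial and A.~Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 43, 2006.

\bibitem[Horn and Johnson(2013)]{HJ} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, second edition, 2013.

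\bibitem[Kathuria(2026)]{Kat} T.~Kathuria. A walk from free probability to matrix discrepancy III: higher rank Kadison--Singer and spectrally thin trees. arXiv:2609.21279, 2026.

\bibitem[Kou et~al.(2006)]{KZW} S.~C. Kou, Q.~Zhou and W.~H. Wong. Equi-energy sampler with applications in statistical inference and statistical mechanics. \emph{Ann. Statist.}, 34, 2006.

\bibitem[Leake and Ravichandran(2020)]{LR} J.~Leake and M.~Ravichandran. Mixed determinants and the Kadison--Singer problem. \emph{Math. Ann.}, 377, 2020.

\bibitem[Marcus et~al.(2015)]{MSS2} A.~W. Marcus, D.~A. Spielman and N.~Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182, 2015.

\bibitem[Marcus et~al.(2018)]{MSS4} A.~W. Marcus, D.~A. Spielman and N.~Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. \emph{SIAM J. Comput.}, 47, 2018. Numbering as in arXiv:1505.08010.

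\bibitem[Nilli(1991)]{Nilli} A.~Nilli. On the second eigenvalue of a graph. \emph{Discrete Math.}, 91, 1991.

\bibitem[Sipser and Spielman(1996)]{SS} M.~Sipser and D.~A. Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory}, 42, 1996.

\bibitem[Tropp(2012)]{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

\bibitem[Voiculescu(1986)]{Voi} D.~Voiculescu. Addition of certain non-commuting random variables. \emph{J. Funct. Anal.}, 66, 1986.

\end{thebibliography}
\end{document}
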